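# Vehicle Following on a Ring Road: A Short Proof by Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooladsanj, Savla and Ioannou proposed a two-mode controller for identical vehicles on a single-lane ring road. Their main theorem states that it can be tuned so that errors do not grow along a platoon, and so that traffic converges to the speed limit below a critical number of vehicles and to equal spacing otherwise. We give a short proof, with explicit gains for every time headway. Four sign changes of one quartic show that the impulse response from a vehicle to its follower is a probability density. This gives vehicle following, error attenuation and stability of the closed ring together. As in the original proof, attenuation is measured from equilibrium, and convergence concerns solutions whose modes eventually stop switching. We also prove that, for our gains, switching does stop whenever the vehicles start with zero acceleration and within the speed limit.

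## I. Introduction

On a closed road, vehicles cannot always keep both a safe headway and their preferred speed. A ring is the simplest setting for this conflict, and human drivers form jams on it even without a bottleneck [1]. Pooladsanj, Savla and Ioannou [2] studied automated vehicles that switch between cruising and following on a ring. Their Theorem 1 identifies the limiting speed and spacing at every density.

The proof in [2], the only one we know, imposes separate conditions on pole locations, frequency responses and signs of impulse responses. Their joint feasibility is left to a numerical example. The closed ring is handled by a gain bound that is not strict at zero frequency, and each vehicle is taken to have a fixed mode at steady state.

Our tools are classical. A nonnegative impulse response is a standard route to string stability [3], [4] and to collision avoidance [5]. Pairing each real zero with a slower real pole is a known way to obtain one; see [6] for more general criteria. Invariant sets have been used to bound speeds under other cruise controllers [7], [8]. The argument that compares the sum of the spacings with the length of the road is from [2].

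This paper makes two contributions:

1. We prove Theorem 1 of [2] from a single factorization. No frequency-response inequality or small-gain theorem is needed, and every numerical check can be done by hand.
2. We show that, from any positions, zero accelerations and speeds within the limit, each vehicle switches at most once. For these initial states, this establishes the steady-state premise of [2].

Section II describes the model, Section III states the results, and Section IV concludes. Appendix A is the complete replacement for the proof in [2]. Appendix B proves the additional result on switching.

## II. Problem Formulation

### A. Basic Notations

There are $n\ge2$ vehicles of length $L$ on a ring of perimeter $P>nL$. Vehicle $i$ has speed $v_i$, acceleration $a_i$ and spacing $y_i$ to vehicle $i+1$ ahead, with indices taken modulo $n$. Thus
$$\dot y_i=v_{i+1}-v_i,\qquad \sum_{i=1}^n y_i=P-nL. \tag{1}$$
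The vector $(y_1,\dots,y_n)$ is the *configuration*. The subscripts $e$ and $l$ denote a given (ego) vehicle and its lead vehicle.

The speed limit $V_f$, time headway $h$ and standstill distance $S_0$ are given positive constants. Put
$$\delta_e=y_e-hv_e-S_0,\qquad n_c=\frac{P}{hV_f+S_0+L},\qquad v^*=\frac1h\Big(\frac Pn-S_0-L\Big).$$
Then $n\ge n_c$ is equivalent to $v^*\le V_f$.

### B. Modes of Operation

For a design constant $r>0$, let
$$\Delta_d=hv_e+S_0+r\max\{v_e-v_l,0\}.$$
A vehicle starts in the cruise mode if $y_e>\Delta_d$, and in the following mode otherwise. A cruising vehicle begins to follow when $y_e$ drops below $\Delta_d$. It keeps following as long as $v_l\le V_f$, and returns to cruising when this fails. In particular,
$$y_e\ge\Delta_d\ \text{ while cruising},\qquad v_l\le V_f\ \text{ while following}. \tag{2}$$
A solution is *settling* if no vehicle changes mode after some finite time.

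### C. Vehicle Model

After the feedback linearization in [2], each vehicle obeys $\dot v_e=a_e$ and $\dot a_e=u_e$, where the jerk $u_e$ is the control. As there, emergency braking is outside the model, and no sign constraint is imposed on speeds or spacings.

## III. Vehicles on a Ring Road Without Coordination

The controller of [2, (2)–(8)] is
$$u_e=K_aa_e+\sigma C_p\delta_e+C_v(v_r-v_e)+w_e,\qquad \dot w_e=\sigma C_q\delta_e+C_s(v_r-v_e), \tag{3}$$
with $w_e(0)=0$ and $v_r(0)=v_e(0)$. Each vehicle's ramp $\sigma$ and reference speed $v_r$ depend on its mode.

1. **Cruise:** $\sigma=0$ and $\dot v_r=\operatorname{sat}[p(V_f-v_r)]$. Here sat clips its argument to $[a_{min},a_{max}]$, with $a_{min}<0<a_{max}$.
2. **Vehicle following, begun at time $t_0$:** $\sigma=1-e^{-\lambda(t-t_0)}$ and $v_r=\sigma v_l+(1-\sigma)v_r(t_0)$.

Both $v_r$ and $w_e$ are continuous at $t_0$. How they are initialized on a return to cruising will not matter. We choose
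$$r=\frac h4,\quad K_a=-\frac{101}{r},\quad C_v=\frac{500}{r^2},\quad C_p=\frac{500}{r^3},\quad C_s=\frac{200}{r^3},\quad C_q=\frac{200}{r^4},\quad 0<p\le\lambda=\frac{2}{5r}. \tag{4}$$

**Theorem 1** ([2, Theorem 1], with explicit parameters). *Under (4), the following hold.*

*(i) The controller tracks smoothly and attenuates errors:*

- *From any state, a vehicle that keeps cruising has $(v_e-V_f,a_e)\to0$. A vehicle that keeps following has $(\delta_e,v_e-v_l,a_e)\to0$ whenever $v_l$ converges.*
- *The acceleration is continuous. The jerk is continuous within each mode and when following begins.*
- *Let a platoon start in equilibrium at speed $\bar v$, with $\sigma=1$ for its followers, and let its leader be perturbed. For each follower $i$ and each $1\le q\le\infty$, the $\mathcal L_q$ norms satisfy*
$$\|v_i-\bar v\|_q\le\|v_{i+1}-\bar v\|_q,\qquad \|a_i\|_q\le\|a_{i+1}\|_q,\qquad \|\delta_i\|_q\le\|\delta_{i+1}\|_q,$$
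*the last when $i+1$ is also a follower.*

*(ii) If $n<n_c$, there are infinitely many equilibrium configurations, all with speed $V_f$. Every settling solution converges exponentially to one of them.*

*(iii) If $n\ge n_c$, the only equilibrium configuration is $y_i=P/n-L$ for all $i$, with speed $v^*\le V_f$. Every settling solution converges to it exponentially.*

*Proof.* See Appendix A. ∎

The word "settling" makes explicit the premise under which [2] proves (ii) and (iii). The next result verifies it for a class of initial states that includes both uncoordinated simulations in [2].

**Theorem 2.** *Under (4), suppose that $a_i(0)=0$ and $v_i(0)\le V_f$ for all $i$, with arbitrary initial positions. Then $v_i(t)\le V_f$ for all $i$ and $t\ge0$, and each vehicle changes mode at most once. Hence the solution has continuous jerk and converges as in Theorem 1.*

*Proof.* See Appendix B. ∎

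*Remark 1.* Some restriction on the initial state is unavoidable. If $n>n_c$ and all speeds exceed $V_f$, then some vehicle violates both conditions in (2), and the logic admits neither mode. Like the proof in [2], ours does not treat solutions that switch infinitely often.

*Remark 2.* The large gains in (4) are chosen for Theorem 2. Appendix A applies equally to the gains simulated in [2]: $h=1.5$ and $(K_a,C_p,C_v,C_q,C_s)=(-9,2,6,0.01,0.03)$. Their cruise polynomial $s^3+9s^2+6s+0.03$ is Hurwitz, and
$$G(s)=\frac{6(s+0.005)(s+1/3)}{s^4+9s^3+9s^2+2.045s+0.01}.$$
The denominator has the required signs $+,-,+,-,+$ at $0,-0.005,-1/3,-1,-\infty$. So Theorem 1 holds for those gains too.

*Remark 3.* Acceleration limits are not part of the theorem, but [2] discusses them under the condition that the cruise transfer function
$$K(s)=\frac{C_vs+C_s}{s^3-K_as^2+C_vs+C_s}$$
has impulse response $k\ge0$. No stable design meets this condition, since $\int k=K(0)=1$ while $\int t\,k(t)\,dt=-K'(0)=0$. A small $p$ serves the same purpose. If $a_e(0)=0$ and $0\le v_e(0)\le V_f$, then $|a_e|=|k*\dot v_r|\le pV_f\|k\|_1$ during the initial cruise.

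## IV. Conclusion

With suitable gains, a follower's speed is a weighted average of the past speeds of its lead vehicle, up to a decaying transient. This explains both the attenuation of errors and the stability of the ring in [2]. For starts with zero acceleration within the speed limit, a second positivity argument shows that the gains (4) also rule out repeated switching.

## Appendix A: Proof of Theorem 1

We use one standard fact.

**(S)** *Let $\dot x=(A+E(t))x+f(t)$, with $A$ Hurwitz, $E$ and $f$ continuous, and $E(t)\to0$. If $f$ is bounded, tends to zero, or decays exponentially, then $x$ has the same property.*

Indeed, if $A^T\Pi+\Pi A=-I$, then $W=x^T\Pi x$ satisfies $\dot W\le-cW+C|f|^2$ for large $t$, with constants $c,C>0$.

Take $r$ as the unit of time, so that $h=4$ and $\lambda=2/5$. Write $D=d/dt$ and $\varphi=v_r+\sigma\delta_e$. In both modes, differentiating (3) gives
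$$Q(D)v_e=500(D+\lambda)\varphi,\qquad Q(s)=s^3+101s^2+500s+200. \tag{5}$$

**The factorization.** Fix a speed $\bar v$. Let $\tilde v=v-\bar v$, $\tilde y=y-h\bar v-S_0$ and $z=(\tilde y,\tilde v,a,w)$. A following vehicle obeys
$$\dot z_e=Az_e+b\tilde v_l+(1-\sigma)\,\ell_e(z_e,\tilde v_l), \tag{6}$$
where $A$ and $b$ are constant and $\ell_e$ is affine.

When $\sigma=1$, we have $D\varphi=(D+1)v_l-(4D+1)v_e$. By (5), the transfer function from $\tilde v_l$ to $\tilde v_e$ is then
$$G(s)=\frac{500(s+\frac25)(s+1)}{F(s)},\qquad F(s)=s^4+101s^3+2500s^2+1500s+200.$$
The denominator takes the following values.

| $s$ | $0$ | $-2/5$ | $-1$ | $-50$ | $-\infty$ |
|---|---|---|---|---|---|
| $F(s)$ | $200$ | $-6.4384$ | $1100$ | $-199800$ | $+\infty$ |

So $F$ has four real roots $-\mu_j$, with $0<\mu_1<\frac25<\mu_2<1<\mu_3<50<\mu_4$. None cancels in $G$. They are therefore the four eigenvalues of $A$, and $A$ is Hurwitz. Moreover,
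$$G(s)=\Big(1+\frac{\frac25-\mu_1}{s+\mu_1}\Big)\Big(1+\frac{1-\mu_2}{s+\mu_2}\Big)\frac{500}{(s+\mu_3)(s+\mu_4)}.$$
All numerators are positive, so the impulse response $g$ is a sum of convolutions of positive exponentials. Since $G(0)=1$, *$g$ is a probability density*. It follows that
$$|G(s)|=\Big|\int_0^\infty g(t)e^{-st}dt\Big|<1\qquad(\operatorname{Re}s\ge0,\ s\ne0), \tag{7}$$
because $e^{-st}$ has modulus at most one and is not constant on any set of positive measure.

**Part (i).** In the cruise mode, $\varphi=v_r$. The limiter leaves saturation in finite time, so $V_f-v_r$ and $\dot v_r$ decay exponentially. The cubic $Q$ is Hurwitz, as $101\cdot500>200$. By (5), $v_e-V_f$ and $a_e$ decay exponentially.

In the following mode, take $\bar v=\lim v_l$ and apply (S) to (6). Then $z_e\to0$, exponentially if $v_l$ converges exponentially. The continuity claims follow from $\dot a_e=u_e$, (3) and $\sigma(t_0)=0$.

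In a platoon started in equilibrium with $\sigma=1$, we have $\tilde v_i=g*\tilde v_{i+1}$. Differentiating gives $a_i=g*a_{i+1}$. If $i+1$ is also a follower, integrating (1) gives $\tilde y_i=g*\tilde y_{i+1}$, and hence $\delta_i=g*\delta_{i+1}$. Young's inequality with $\|g\|_1=1$ yields the three bounds.

**Parts (ii) and (iii).** Consider a settling solution after its last switch.

*Case 1: some vehicle cruises.* Apply (i) to the cruising vehicles and then successively to those behind them. Every speed converges exponentially to $V_f$, so every spacing converges exponentially by (1). Its limit equals $hV_f+S_0$ for a follower, and is at least $hV_f+S_0$ for a cruising vehicle by (2). Summing gives $n\le n_c$. If $n=n_c$, all these limits equal $P/n-L$, and $V_f=v^*$.

*Case 2: all vehicles follow.* Take $\bar v=v^*$. By (1), the coupled equations (6) evolve in the subspace $\sum\tilde y_i=0$. We claim that their limit at $\sigma=1$ is Hurwitz on this subspace.

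Otherwise there is an eigenvector $(z_i)$ with $\sum\tilde y_i=0$ and eigenvalue $s$, where $\operatorname{Re}s\ge0$. It satisfies
$$z_i=(sI-A)^{-1}b\,\tilde v_{i+1},\qquad\text{so}\qquad \tilde v_i=G(s)\tilde v_{i+1}.$$
If $s\ne0$, going once around the ring and using (7) gives $\tilde v_i=0$ for all $i$. If $s=0$, the $\tilde v_i$ are equal, and $\dot w_i=0$ gives $\tilde y_i=h\tilde v_i$. Then $\sum\tilde y_i=0$ again forces $\tilde v_i=0$. Either way every $z_i$ is zero, a contradiction.

By (S), $y_i\to P/n-L$ and $v_i\to v^*$ exponentially. Condition (2) gives $v^*\le V_f$, that is, $n\ge n_c$.

Thus $n<n_c$ forces Case 1, $n>n_c$ forces Case 2, and at $n=n_c$ both cases give the same limit. This applies in particular to equilibria.

Conversely, every configuration with all $y_i\ge hV_f+S_0$ is an equilibrium at speed $V_f$, and there are infinitely many of these when $n<n_c$. When $n\ge n_c$, equal spacing at speed $v^*$ is an equilibrium with every vehicle following. ∎

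## Appendix B: Proof of Theorem 2

We keep the units of Appendix A and use the basic property of positive systems.

**(P)** *Let $\dot x=M(t)x+f(t)$, where $M$ is continuous with nonnegative off-diagonal entries and $f\ge0$ is locally integrable. If $x$ starts nonnegative, it stays nonnegative.*

To see this on a compact interval, replace $x$ by $e^{ct}x$ to make the whole matrix nonnegative, and use Picard iteration.

Temporarily disable the return to cruising. The solution then has at most one switch per vehicle, and it exists for all time because the dynamics between switches are globally Lipschitz. It suffices to show that $v_i\le V_f$ along this solution, for then the disabled rule is never triggered.

For each vehicle, define
$$\xi=V_f-v_e,\qquad \eta=\dot\xi+\xi,\qquad \zeta=\dot\eta+50\eta.$$
These are continuous at the switch because the jerk is. The identity $(s+50)^2(s+1)=Q(s)+2100(s+1)+200$ gives
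$$\dot\xi=-\xi+\eta,\qquad \dot\eta=-50\eta+\zeta,\qquad \dot\zeta=-50\zeta+2100\eta+200\xi+f, \tag{8}$$
where, by (5), $f=Q(D)\xi=500(D+\lambda)(V_f-\varphi)$.

**Cruise mode.** Here $\psi=V_f-v_r$ is nonnegative and nonincreasing. Since $p\le\lambda$, so is the Lipschitz function
$$f=500\max\{(\lambda-p)\psi,\ \lambda\psi-a_{max}\},$$
and $f(0)\le200\xi(0)$. As $a_e(0)=u_e(0)=0$, at time zero we have
$$(\xi,\eta,\zeta)=(1,1,50)\,\xi(0)\ge0,\qquad -(\dot\xi,\dot\eta,\dot\zeta)=(0,\,0,\,200\xi(0)-f(0))\ge0.$$
Apply (P) to (8) and to its negated derivative. Up to and including the switching time,
$$\xi,\eta,\zeta\ge0,\qquad \dot\xi,\dot\eta\le0. \tag{9}$$
These inequalities also hold at $t_0=0$ for a vehicle that starts in the following mode.

**Following mode.** Let $m=\xi_l-\delta_e$, so that $V_f-\varphi=\sigma m+(1-\sigma)\psi(t_0)$. Since $D+\lambda$ annihilates $1-\sigma$,
$$f=500(D+\lambda)(\sigma m)=200m+500\sigma\dot m,\qquad \dot m=\eta_l-4\eta+3\xi.$$
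Set
$$U=m+\xi,\qquad \beta=100U+500\sigma m-\dot\eta-(100-\lambda)\eta.$$
Then
$$\begin{aligned}
\dot\zeta&=-50\zeta+(2100-2000\sigma)\eta+500\sigma(\eta_l+3\xi)+200U,\\
\dot\beta&=-\lambda\beta+100\eta_l+(60+\lambda^2)\eta+40U,\\
(100+500\sigma)U&=\beta+\zeta+(50-\lambda)\eta+500\sigma\xi.
\end{aligned} \tag{10}$$
The first line is (8) with $f$ substituted, and the third rearranges the definition of $\beta$. For the second, apply $D+\lambda$ to $\beta$ and use
$$\dot U=\eta_l-3\eta+2\xi,\qquad f=Q(D)\xi=\ddot\eta+100\dot\eta+400\eta-200\xi.$$

The third line of (10) expresses $U$ as a nonnegative combination of $\xi,\eta,\zeta,\beta$. Hence, between switching times, these four variables of all the followers together satisfy a system of the form (P). Its inputs are nonnegative multiples of $\eta_l$ for cruising lead vehicles, and these are nonnegative by (9).

**The switch.** Suppose that a vehicle begins to follow at $t_0$, with $\xi_l(t_0)\ge0$. From $y_e\le\Delta_d$ we get $\delta_e\le\max\{\xi_l-\xi,0\}$, so $m\ge\min\{\xi,\xi_l\}\ge0$. Since $\sigma(t_0)=0$, (9) gives
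$$\beta(t_0)=100m-100\dot\xi-\dot\eta+\lambda\eta\ge0.$$
The new follower therefore enters with all four variables nonnegative. Induction over the finitely many switching times, beginning at $t=0$, gives $\xi_i(t)\ge0$ for every $i$ and $t\ge0$. ∎
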